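# Black-Box Generative Survival Analysis: A Rate-Preserving Reduction to Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that learning a conditional generator of a survival time from right-censored data reduces to ordinary regression, both statistically and computationally. The reduction calls a regression method as a black box, on $O(n\log n)$ examples in total. Suppose the method satisfies an oracle inequality with leading constant near one and rate $n^{-\alpha}$, $\alpha<1$, over a class containing the time contrasts of a bounded hazard. Then the generated survival curve converges at the same rate, uniformly in time and with no logarithmic loss. The hazard needs no smoothness in time. The censoring distribution is never estimated, and is arbitrary apart from conditional independence and positivity. The key idea is a kernel discriminator that looks only at the past, which makes the training map a contraction for all censoring distributions at once. A one-pass version tolerates adversarially chosen covariates and censoring, and the reduction extends to multistate histories with delayed entry. As an application, we obtain the minimax rate for hazards with a sparse latent index.

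## 1. Introduction

Regression methods that exploit sparsity or low-dimensional structure are well understood for complete data. In survival studies the response is censored, and such methods have usually been redesigned and reanalyzed one at a time. In this paper we give a single reduction that carries a regression method over to censored data, keeping its rate of convergence and its computational feasibility.

Much is known about particular estimators. The conditional Kaplan–Meier estimator of Beran (1981) smooths the distribution of the observed data, and so relies on regularity of the censoring mechanism. Li and Doss (1995) developed local linear estimators, Bladt et al. (2026) obtained rates under order restrictions, and Zhong, Mueller and Wang (2022) analyzed neural networks in a Cox model. Direct estimation of the hazard avoids a censoring model, but requires smoothness in time and pays for time as an additional dimension (Comte, Gaïffas and Guilloux, 2011).

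There are also general reductions to complete-data methods. Buckley and James (1979) impute the censored responses, which requires the conditional distribution that is being sought. Inverse probability weighting and its doubly robust versions use an estimate of the censoring distribution (Koul, Susarla and Van Ryzin, 1981; Rubin and van der Laan, 2007; Huang et al., 2026). Stacking methods learn either the hazard as a joint function of time and covariates (Craig, Zhong and Tibshirani, 2021) or the distribution of the observed data (Wolock et al., 2024).

Our starting point is the generative reduction of Zhou et al. (2022). They learn a conditional generator of the observed time and censoring indicator with a Wasserstein discriminator, and apply the Kaplan–Meier estimator to its output. They give a logarithmic error bound for the generator and a consistency theorem for the survival function. They also ask how sparsity and latent low-dimensional structure could be used against the curse of dimensionality. The obstacle is that their generator must reproduce the censoring mechanism, which need not have any such structure. Later generative methods meet the same difficulty. Jonkers et al. (2026) average their scores over the censoring distribution. Pathak et al. (2026) avoid this by pooled imputation, whose target generally differs from the true conditional law.

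We propose the Generative Least Squares Survival Estimator (GLSE), which models only the survival time. It expands the hazard in Haar functions of time and learns each coefficient, as a function of the covariates, by repeated calls to a given regression method. We prove that GLSE inherits the rate of that method up to a constant. No convexity or entropy condition is placed on the regression class. To our knowledge, no earlier black-box reduction preserves the rate without conditions on the complexity of the censoring mechanism.

The main idea is to test the martingale residual (Aalen, 1978) against the past half of a positive definite kernel. The resulting quadratic form stays nonnegative wherever follow-up stops. This positivity is classical for Volterra equations (Gripenberg, Londen and Staffans, 1990). Symmetric kernels have been used for testing with censored data by Fernández et al. (2023). Our update is a contraction without being a gradient step, as in temporal-difference learning (Tsitsiklis and Van Roy, 1997). We also use a dyadic form of the fact that indicators of intervals are multipliers of low-order Sobolev spaces (Strichartz, 1967), a form of case-base sampling (Hanley and Miettinen, 2009), and an averaging step related to greedy $Q$-aggregation (Dai, Rigollet and Zhang, 2012).

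Section 2 defines GLSE and Section 3 states its convergence properties. Section 4 describes its computational cost, Section 5 gives examples, and Section 6 concludes. All proofs are in Section 7.

## 2. Generative least squares survival estimator

Let $T$ be a survival time, $C$ a censoring time and $X$ a covariate with law $P_X$ on an arbitrary measurable space. Rescale time so that the study ends at $1$. We observe $n\ge2$ independent copies of $(X,Y,\Delta)$, where $Y=\min\{T,C,1\}$ and $\Delta=1\{T\le C,\ T<1\}$.

**Assumption 1.** Given $X$, the times $T$ and $C$ are independent, and $T$ has a measurable hazard $\lambda_0(t,X)\in[0,B]$ on $[0,1)$, where $B\ge1$.

Write $\Lambda_0(t\mid x)=\int_0^t\lambda_0(s,x)\,ds$ and $S_0=e^{-\Lambda_0}$. Independence is used only through the following identity, valid for bounded $\phi$:

$$
\mathbb E\{\Delta\phi(Y)\mid X=x\}=\mathbb E\Big\{\int_0^Y\phi(t)\lambda_0(t,x)\,dt\ \Big|\ X=x\Big\}. \tag{2.1}
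$$

GLSE has two steps.

- **Step 1.** Learn the coefficients of the hazard in time by repeated regression on the covariates.
- **Step 2.** Generate survival times by passing exponential noise through the fitted cumulative hazard.

### 2.1. A non-anticipating discriminator

A dyadic interval of level $j$ is a set $I=[l2^{-j},(l+1)2^{-j})\subset[0,1)$. Its Haar function $\psi_I$ equals $1$ on its left half, $-1$ on its right half and $0$ elsewhere. We add a second copy $\circ$ of $[0,1)$, of level $0$, with $\psi_\circ=1$.

Put $J=\lceil\log_2n\rceil$. Let $\mathcal I$ consist of $\circ$ and the dyadic intervals of level less than $J$. We fit

$$
\lambda_\theta(t,x)=\sum_{I\in\mathcal I}\theta_I(x)\psi_I(t),\qquad \Lambda_\theta(t\mid x)=\int_0^t\lambda_\theta(s,x)\,ds .
$$

The targets are the *time contrasts*

$$
\theta_I^*(x)=\frac1{|I|}\int\psi_I(t)\lambda_0(t,x)\,dt\in[-B,B].
$$

Fix $\rho\in[1/2,1)$ and define the positive semidefinite kernel

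$$
K(s,t)=\sum_{Q}|Q|^{\rho-1}1\{s\in Q,\ t\in Q\},
$$

where $Q$ runs over the dyadic intervals of levels $0,\dots,J$. Put

$$
\langle u,v\rangle=\iint K(s,t)u(s)v(t)\,ds\,dt,\qquad \|u\|^2=\langle u,u\rangle,\qquad \omega_I=\|\psi_I\|^2 .
$$

Our discriminators and the associated bilinear form use only the half $s\le t$ of the kernel:

$$
h_I(t)=\int_0^tK(s,t)\psi_I(s)\,ds,\qquad a_y(u,v)=\int_0^yu(t)\int_0^tK(s,t)v(s)\,ds\,dt .
$$

The statistic $\Delta h_I(Y)-\int_0^Yh_I(t)\lambda_\theta(t,X)\,dt$ compares the observed event with the events that the model would generate during the same follow-up. By (2.1), it has the same conditional mean as $a_Y(\lambda_0-\lambda_\theta,\psi_I)$. Symmetry of $K$ gives the identity on which the method rests:

$$
a_y(u,u)=\tfrac12\|u1_{[0,y)}\|^2\ge0\qquad\text{for every }y\in[0,1]. \tag{2.2}
$$

Using the full kernel would destroy this property. For $u=1_{[0,1/2)}-7\cdot1_{[1/2,1)}$, one has $\langle u1_{[0,1/2)},u\rangle<0$.

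### 2.2. Estimation of the coefficients

We first turn the comparison above into bounded regression responses. Fix $\gamma\in(0,1/12]$ and put $\kappa=\gamma/B$. For each subject draw independently $U\sim\mathrm{Uniform}[0,1)$ and $\xi\sim\mathrm{Bernoulli}(\kappa)$. Set $V=Y$ if $\xi\Delta=1$, and $V=U$ otherwise.

The subject contributes only to the $J+1$ indices $I\in\mathcal I$ that contain $V$. Its residual for such an $I$ is

$$
R_I(\theta)=\frac{\xi\Delta}{\kappa}\,\frac{|I|\,h_I(Y)}{\omega_I}-\frac{1-\xi}{(1-\kappa)\,\omega_I}\sum_{I'\in\mathcal I}\theta_{I'}(X)\,a_Y(\psi_{I'},\psi_I)\,\chi_{I',I}. \tag{2.3}
$$

Here $\chi_{I',I}=1$ if $Y\in I'$, and $\chi_{I',I}=1\{U\in I'\}\max\{1,|I|/|I'|\}$ otherwise.

Let $\delta$ be the lower bound on complete follow-up in Assumption 2 below. We use the tuning constants

$$
H=\frac4{1-\rho},\quad M=10H^2,\quad \sigma=\frac{\delta}{2M^2},\quad \gamma=\frac{\delta^2}{80M^2},
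$$

$$
L=\lceil\gamma^{-2}\rceil,\quad N=\lceil\gamma^{-1}\log n\rceil,\quad b_j=\frac{2BH(j+1)}{\gamma}.
$$

Take disjoint batches of subjects indexed by $(k,l)$, with $1\le k\le N$ and $1\le l\le L$. Batch $(k,l)$ has size

$$
n_k=\big\lfloor(1-e^{-\gamma})e^{-\gamma(N-k)}n/L\big\rfloor .
$$

These sizes sum to at most $n$.

Let $\mathsf{Reg}$ be the given regression method, and let $\mathrm{clip}_b$ denote truncation to $[-b,b]$. Start from $\theta^0=0$. At stage $k=1,\dots,N$, do the following for each $I\in\mathcal I$, where $j$ is the level of $I$.

(a) Put $p_0=\theta_I^{k-1}$ and $Z_I=\theta_I^{k-1}(X)+\sigma R_I(\theta^{k-1})$.

(b) For $l=1,\dots,L$, apply $\mathsf{Reg}$ to the subjects of batch $(k,l)$ with $V\in I$, using the responses $\{Z_I-(1-\gamma)p_{l-1}(X)\}/\gamma$. Call the fit $f_l$, with $f_l=0$ if there are no such subjects. Set
$$p_l=\mathrm{clip}_{b_j}\{(1-\gamma)p_{l-1}+\gamma f_l\}.$$

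(c) Set $\theta_I^k=\mathrm{clip}_B\{(p_0+\dots+p_{L-1})/L\}$.

### 2.3. The conditional generator

Let $\widehat\Lambda_n=\Lambda_{\theta^N}$. For standard exponential noise $\eta$, define

$$
\widehat G_n(\eta,x)=\inf\{t\in[0,1]:\widehat\Lambda_n(t\mid x)\ge\eta\}.
$$

The value $\infty$ represents survival beyond the end of the study. The survival function of this generator is

$$
\widehat S_n(t\mid x)=\exp\Big\{-\max_{s\le t}\widehat\Lambda_n(s\mid x)\Big\}. \tag{2.4}
$$

## 3. Convergence rates

We make two further assumptions.

**Assumption 2.** $P(Y=1\mid X)\ge\delta>0$ almost surely.

**Assumption 3.** There are a function class $\mathcal F$ and numbers $A\ge1$, $\nu\ge2$ and $0<\alpha<\rho$ with the following property. Let $b\ge B$, $\gamma\in(0,1]$ and $1\le m\le n$. Let $(X',Z)$ satisfy $|Z|\le b$, and suppose the law $P'$ of $X'$ has $1/2\le dP'/dP_X\le2$. Given $b$, $\gamma$ and $m$ independent copies of $(X',Z)$, the method $\mathsf{Reg}$ returns $\hat f$ with

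$$
\mathbb E\|\hat f-\mu\|_{L^2(P')}^2\le(1+\gamma)\inf_{f\in\mathcal F}\|f-\mu\|_{L^2(P')}^2+A(b/\gamma)^\nu m^{-\alpha},
$$

where $\mu(x)=\mathbb E(Z\mid X'=x)$.

Assumption 2 is the usual positivity condition. It allows censoring distributions with atoms whose locations and masses are arbitrary measurable functions of $x$, within the bound imposed by $\delta$.

Assumption 3 concerns uncensored regression only. Least squares satisfies it under the usual approximation and entropy bounds (Lemma 5.1). The constant $A$ may depend on $n$, so logarithmic factors are allowed.

Throughout, $\|\cdot\|_2$ is the norm of $L^2(P_X)$. The symbol $\lesssim$ and the constant $C_*$ stand for factors bounded by a polynomial in $B$, $1/\delta$, $1/(1-\rho)$ and $1/(\rho-\alpha)$. The polynomial depends only on $\nu$.

**Theorem 3.1.** *Under Assumptions 1–3, with $X\sim P_X$ independent of the estimator,*

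$$
\mathbb E\sup_{0\le t\le1}|\widehat\Lambda_n(t\mid X)-\Lambda_0(t\mid X)|^2\lesssim An^{-\alpha}+\sum_{I\in\mathcal I}|I|^{1+\rho}\inf_{f\in\mathcal F}\|f-\theta_I^*\|_2^2 .
$$

*The same bound holds for $\mathbb E\sup_{0\le t\le1}|\widehat S_n(t\mid X)-S_0(t\mid X)|^2$.*

The last sum is at most $5\max_I\inf_{f\in\mathcal F}\|f-\theta_I^*\|_2^2$. It vanishes if all the functions $\lambda_0(t,\cdot)$ lie in one convex symmetric subset of $\mathcal F$ that is closed in $L^2(P_X)$. This subset may be unknown, as when it depends on unknown features of $x$.

The reduction does not use $\mathcal F$, $A$ or $\alpha$, so it inherits any adaptivity of $\mathsf{Reg}$ over exponents below $\rho$. If the regression rate is parametric, say $v/m$ with $v\ge1$, take $\rho=1-1/\log n$ and $\alpha=1-2/\log n$ for $n\ge8$. The first term is then $v/n$ times a power of $\log n$.

The theorem also controls prediction intervals within the study period. Their true conditional coverage differs from their coverage under $\widehat G_n$ by at most $2\sup_t|\widehat S_n-S_0|$.

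We next drop independent sampling. Subjects arrive in sequence, and each outcome is seen before the next arrival. An adversary chooses $X_i$ and the law of $C_i$ from the past. We require only that Assumptions 1 and 2 hold conditionally on the past and $X_i$, with a fixed hazard $\lambda_0$.

Suppose we have a deterministic online regression method with predictions in $[-B,B]$. Assume that, for $b\ge B$ and every sequence of length $m\le n$ with $|z_i|\le b$, its successive fits satisfy

$$
\sum_{i=1}^m\{f_i(x_i)-z_i\}^2-\inf_{f\in\mathcal F}\sum_{i=1}^m\{f(x_i)-z_i\}^2\le Ab^\nu m^{1-\alpha}, \tag{3.1}
$$

with $A$, $\nu$ and $\alpha$ in the ranges above. Run one copy for each $I\in\mathcal I$, and let $\theta^i$ be the fits before subject $i$ arrives. If $V_i\in I$, pass $X_i$ and the response $\theta_I^i(X_i)+(4/\delta)R_I(\theta^i)$ to copy $I$. Here (2.3) is computed with $\gamma=1/12$. Define $\widehat S^{\,i}$ from $\Lambda_{\theta^i}$ as in (2.4).

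**Theorem 3.2.** *In this sequential setting, if $\theta_I^*\in\mathcal F$ for all $I\in\mathcal I$, then*

$$
\frac1n\sum_{i=1}^n\mathbb E\sup_{0\le t\le1}|\widehat S^{\,i}(t\mid X_i)-S_0(t\mid X_i)|^2\lesssim An^{-\alpha}.
$$

Finally, we return to independent subjects and generate whole event histories. Given $X$, let a subject follow a Markov chain on $p$ states, with transition intensities $\lambda_{zz'}(t,X)\le B$ and transition matrices $\mathbf P_0(s,t\mid X)$.

Let the left-continuous step process $Y_z(t)$ indicate that the subject is under observation and in state $z$ just before $t$. We assume the multiplicative intensity model: observed $z\to z'$ transitions have intensity $Y_z(t)\lambda_{zz'}(t,X)$, in a filtration in which $X$ is known at time zero. This covers independent censoring and delayed entry (Andersen et al., 1993).

**Theorem 3.3.** *Let $0=t_0<\dots<t_q=1$. Suppose that for every nonabsorbing state $z$ and every $r$,*

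$$
P\{Y_z=1\text{ throughout }(t_{r-1},t_r]\mid X\}\ge\delta\quad\text{almost surely}.
$$

*Suppose Assumption 3 holds, and that the time contrasts of each intensity on each block belong to $\mathcal F$ after the block is rescaled to $[0,1]$. Then at most $p^2q$ runs of GLSE yield a conditional generator of Markov paths whose transition matrices satisfy*

$$
\mathbb E\sup_{0\le s\le t\le1}\|\widehat{\mathbf P}_n(s,t\mid X)-\mathbf P_0(s,t\mid X)\|_\infty^2\lesssim An^{-\alpha}.
$$

*Here $\|\cdot\|_\infty$ is the maximum absolute row sum, and the constant also depends on $p$ and $q$.*

## 4. Implementation

Each subject belongs to at most one batch and contributes to $J+1$ regressions. Hence the samples passed to $\mathsf{Reg}$ have total size at most $n(J+1)$.

The sum in (2.3) involves only intervals containing $Y$ or $U$, so it has at most $2(J+1)$ nonzero terms. Each value $h_I(y)$ or $a_y(\psi_{I'},\psi_I)$ is a sum over the $J+1$ levels of $K$. Each level contributes an explicit value or integral of a tent or sawtooth function.

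Apart from the calls to $\mathsf{Reg}$, and for fixed $B$, $\delta$ and $\rho$, training therefore takes $O(n\log^3n)$ arithmetic operations and $O(n\log^2n)$ evaluations of fitted functions. The one-pass version makes $O(\log n)$ predictions and updates per subject. In particular, a polynomial-time regression method gives a polynomial-time survival method.

The constants in Section 2.2 were chosen to shorten the proofs and are far too conservative for direct use. We report no numerical experiments.

## 5. Examples

The following standard oracle inequality (compare Györfi et al., 2002, Chapter 11) verifies Assumption 3.

**Lemma 5.1.** *Let $\mathcal H_m$ be a class of functions bounded by $B$, with covering number $\mathcal N_m$ at radius $1/m$ in the supremum norm. Suppose every $f\in\mathcal F$ is within $\epsilon_m$ of $\mathcal H_m$ in that norm. If*

$$
\epsilon_m^2+(1+\log\mathcal N_m)/m\le A'm^{-\alpha}\qquad(1\le m\le n),
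$$

*then least squares over $\mathcal H_m$ satisfies Assumption 3 with $\nu=2$ and $A$ a universal multiple of $A'$.*

### 5.1. Sparse latent indices

Let $x\in[0,1]^d$ and $\lambda_0(t,x)=g(t,Wx)$. The unknown $r\times d$ matrix $W$ has at most $s$ nonzero entries, and its rows have $\ell_1$ norm at most one. For each $t$, the function $g(t,\cdot)$ lies in the ball of radius $B$ of the Hölder space $C^\beta([-1,1]^r)$. Its dependence on $t$ need only be measurable.

**Corollary 5.1.** *Suppose Assumptions 1 and 2 hold and $s\log(2d)\le n^\zeta$ for a fixed $0\le\zeta<r/(2\beta+r)$. With a suitable least squares method and a suitable fixed $\rho$, GLSE satisfies*

$$
\mathbb E\sup_{0\le t\le1}|\widehat S_n(t\mid X)-S_0(t\mid X)|^2\le C_1n^{-2\beta/(2\beta+r)},
$$

*where $C_1$ depends only on $B,\delta,\beta,r,\zeta$. If $\min(s,d)\ge r$ and $\delta\le1/3$, this rate is minimax optimal, even with no censoring before the end of the study.*

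Thus a generative survival estimator can make full use of the two kinds of structure that Zhou et al. (2022) asked about. The observed-data law need not share that structure. For instance, censoring may occur at time $1/2$ on an arbitrary measurable set of covariate values, with a small fixed probability.

### 5.2. Neural networks and additive hazards

For a class of compositions of Hölder functions with rate exponent $\alpha$, Schmidt-Hieber (2020, Lemma 5 and the proof of Theorem 1) constructs sparse ReLU network classes with $\epsilon_m^2=O(m^{-\alpha})$ and $\log\mathcal N_m=O(m^{1-\alpha}\log^3(2m))$.

Suppose $\lambda_0(t,x)=g_t(\varphi(x))$, where $\varphi$ is the composition of the inner layers and $g_t$ ranges over the Hölder ball of the outer layer. Then all time contrasts belong to the class. By Lemma 5.1 and Theorem 3.1, least squares over the clipped networks gives the rate $n^{-\alpha}\log^3n$ for the whole survival curve. This is the known regression rate for these networks, and it requires no proportional hazards assumption.

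For an example that is efficient from start to finish, let $\lambda_0(t,x)=\beta(t)^\top x$, with $x\in[-1,1]^d$ and $\|\beta(t)\|_1\le B$. The exponentiated gradient algorithm satisfies (3.1) with $\alpha=1/2$, $\nu=2$ and $A=O(\sqrt{\log 2d})$ (Cesa-Bianchi and Lugosi, 2006). Theorem 3.2 gives average squared error $O(\sqrt{\log(2d)/n})$, at a cost of $O(d\log n+\log^3n)$ operations per subject. No condition on the design or on the smoothness of $\beta(\cdot)$ is needed.

## 6. Conclusion

We have reduced generative survival analysis to regression on the covariates. Under the stated assumptions, neither the censoring mechanism nor the time variable affects the rate of convergence, and the added computation is nearly linear in the sample size.

The reduction needs a bounded hazard, known bounds $B$ and $\delta$, and an oracle inequality whose leading constant is close to one. We do not know whether an arbitrary leading constant suffices, or whether the logarithms can be removed at the parametric rate. Practical tuning and internal time-dependent covariates also remain to be studied.

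## 7. Proofs

### 7.1. Preliminary lemmas

Let $\mathcal I_\infty$ consist of $\circ$ and all dyadic intervals. For $u\in L^2[0,1)$, put $u_I=|I|^{-1}\int u\psi_I$, so that $u=\sum_{I\in\mathcal I_\infty}u_I\psi_I$ in $L^2$. Define

$$
[u]^2=\sum_{I\in\mathcal I_\infty}|I|^{1+\rho}u_I^2 .
$$

Let $\mathbb H$ be the span of $\{\psi_I:I\in\mathcal I\}$, with inner product $\langle\cdot,\cdot\rangle$. We identify its elements with their coefficient vectors. We use $H\ge8$ and the elementary bounds

$$
\sum_{m\ge0}2^{-m\rho}\le3.5,\qquad \sum_{m\ge0}2^{-m\rho/2}\le6.3,\qquad \sum_{m\ge1}2^{-m\epsilon}\le\frac{1.5}{\epsilon}\quad(\epsilon>0).
$$

**Lemma 7.1.**

*(i) The functions $\psi_I$, $I\in\mathcal I_\infty$, are orthogonal for $\langle\cdot,\cdot\rangle$. For $I\in\mathcal I$, we have $|I|^{1+\rho}/2\le\omega_I\le4|I|^{1+\rho}$.*

*(ii) For $u\in\mathbb H$, $\ \sup_t|\int_0^tu|^2\le H[u]^2\le2H\|u\|^2$.*

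*(iii) For $I\in\mathcal I_\infty$, the function $h_I$ vanishes outside $I$, and $|h_I|\le H|I|^\rho$.*

*Proof.* (i) Let $I\ne\circ$ have level $j$. Then $\int_Q\psi_I=0$ unless $Q\subsetneq I$, in which case $\psi_I$ is constant on $Q$. Therefore

$$
\int K(s,t)\psi_I(s)\,ds=\psi_I(t)\sum_{j<m\le J}2^{-m\rho}.
$$

For $I=\circ$, the same formula holds with the sum starting at $m=0$. Both claims follow.

(ii) For $t<1$, the integral $\int_0^t\psi_I$ vanishes unless $t\in I$, and its absolute value is at most $|I|$. Apply the Cauchy–Schwarz inequality with $\sum_{I\ni t}|I|^{1-\rho}\le2+1.5/(1-\rho)\le H$, and then (i). The case $t=1$ follows by continuity.

(iii) We have $h_I(t)=\sum_{Q\ni t}|Q|^{\rho-1}\int_{Q\cap[0,t]}\psi_I$. If $t\notin I$, each set $Q\cap[0,t]$ either contains $I$ or is disjoint from it, so every term vanishes. If $t\in I$, the terms with $Q\subseteq I$ contribute at most $3.5|I|^\rho$. Those with $Q\supsetneq I$ contribute at most $1.5|I|^\rho/(1-\rho)$. ∎

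**Lemma 7.2.** *Let $y\in[0,1]$ and $I,I'\in\mathcal I_\infty$. Then $a_y(\psi_{I'},\psi_I)=0$ if $I\cap I'=\emptyset$, and*

$$
|a_y(\psi_{I'},\psi_I)|\le
\begin{cases}
H|I|^{1+\rho},& I\subseteq I',\\
H|I'|^{1+\rho},& I'\subsetneq I,\ y\notin I',\\
H|I'|\,|I|^\rho,& I'\subsetneq I,\ y\in I'.
\end{cases} \tag{7.1}
$$

*Moreover, $|a_y(u,v)|\le5H^2[u][v]$ for all $u,v\in L^2[0,1)$.*

*Proof.* We have $a_y(\psi_{I'},\psi_I)=\int_0^y\psi_{I'}h_I$. The disjoint case and the first and third bounds follow from Lemma 7.1(iii).

In the second case, the integral vanishes if $I'$ lies to the right of $y$. Otherwise it equals $a_1(\psi_{I'},\psi_I)$. Since $a_1(u,v)+a_1(v,u)=\langle u,v\rangle$, orthogonality gives

$$
a_1(\psi_{I'},\psi_I)=-a_1(\psi_I,\psi_{I'}),
$$

and the first bound applies to the right side.

For the last claim, expand $u$ and $v$ in Haar series. This is legitimate because $K$ is bounded. Put $\tilde u_I=|I|^{(1+\rho)/2}|u_I|$, and define $\tilde v_I$ likewise. Group the nested pairs $(I',I)$ by their difference of levels $m$.

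In each of the first two cases, a pair contributes at most $H2^{-m(1+\rho)/2}\tilde u_{I'}\tilde v_I$. The larger interval has at most $2^{m+1}$ partners and the smaller has at most two. By Cauchy–Schwarz, each case contributes at most $2H2^{-m\rho/2}[u][v]$ for this $m$.

In the third case, $m\ge1$ and a pair contributes at most $H2^{-m(1-\rho)/2}\tilde u_{I'}\tilde v_I$. Now $I$ has at most one partner, because $I'$ must contain $y$, and $I'$ has at most two. This case contributes at most $\sqrt2H2^{-m(1-\rho)/2}[u][v]$.

Summing over $m$ gives the constant $25.2H+3\sqrt2H/(1-\rho)\le5H^2$. ∎

Fix $x$, and let $g_x=\lambda_0(\cdot,x)-\lambda_{\theta^*}(\cdot,x)$. Define a linear map $\Gamma_x$ on $\mathbb H$ and a vector $\varepsilon_x\in\mathbb H$ by

$$
\langle\Gamma_xu,v\rangle=\mathbb E\{a_Y(u,v)\mid X=x\},\qquad \langle\varepsilon_x,v\rangle=\mathbb E\{a_Y(g_x,v)\mid X=x\},\qquad u,v\in\mathbb H .
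$$

**Lemma 7.3.** *For almost every $x$ and all $u\in\mathbb H$,*

$$
\langle\Gamma_xu,u\rangle\ge\tfrac\delta2\|u\|^2,\qquad \|\Gamma_xu\|\le M\|u\|,\qquad \|\varepsilon_x\|^2\lesssim n^{-\rho}. \tag{7.2}
$$

*Furthermore, for every $\theta$,*

$$
\sup_t|\Lambda_\theta(t\mid x)-\Lambda_0(t\mid x)|^2\lesssim\|\theta(x)-\theta^*(x)\|^2+n^{-2}. \tag{7.3}
$$

*Proof.* The first inequality follows from (2.2) and Assumption 2. The second follows from Lemma 7.2, since $[u]^2\le2\|u\|^2$ on $\mathbb H$.

The Haar coefficients of $g_x$ vanish on $\mathcal I$ and are bounded by $B$. Hence

$$
[g_x]^2\le B^2\sum_{j\ge J}2^{-j\rho}\le4B^2n^{-\rho},
$$

and Lemma 7.2 gives the third inequality.

Finally, $|g_x|\le B$ and $g_x$ integrates to zero on every interval of level $J$. Thus $|\int_0^tg_x|\le B/n$, and (7.3) follows from Lemma 7.1(ii). ∎

**Lemma 7.4.** *Let $\theta$ be fixed, with all coefficients bounded by $B$, and let $I\in\mathcal I$ have level $j$. Put $D_x=\theta(x)-\theta^*(x)$. Then*

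$$
P(V\in I\mid X=x)=|I|\,w_I(x)\quad\text{with}\quad|w_I(x)-1|\le\gamma,
$$

$$
\mathbb E\{R_I(\theta)1\{V\in I\}\mid X=x\}=|I|\,(\varepsilon_x-\Gamma_xD_x)_I, \tag{7.4}
$$

*and $|R_I(\theta)|\le BH(j+1)/\gamma$.*

*Proof.* The first probability equals

$$
|I|\{1-\kappa P(\Delta=1\mid x)\}+\kappa P(Y\in I,\Delta=1\mid x).
$$

The last probability is at most $B|I|$ by (2.1). This proves the first claim.

For (7.4), note that $V=Y$ when $\xi\Delta=1$, and that $h_I$ vanishes outside $I$. By (2.1), the first term of (2.3) therefore contributes

$$
|I|\,\omega_I^{-1}\,\mathbb E\{a_Y(\lambda_0(\cdot,x),\psi_I)\mid X=x\}.
$$

When $\xi=0$, we have $V=U$. For every $I'$ that meets $I$, the definition of $\chi$ gives $\mathbb E(1\{U\in I\}\chi_{I',I}\mid X,Y)=|I|$. So the second term subtracts the same expression with $\lambda_\theta$ in place of $\lambda_0$. Now use $\lambda_0(\cdot,x)-\lambda_\theta(\cdot,x)=g_x-D_x$, and $u_I=\langle u,\psi_I\rangle/\omega_I$ for $u\in\mathbb H$.

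For the bound on $R_I$, at most one of the two terms of (2.3) is nonzero. The first is at most $2H/\kappa=2BH/\gamma$ by Lemma 7.1, and this can be improved by a factor of two. Indeed, for $I\ne\circ$, the terms of $h_I$ with $Q\subsetneq I$ total at most $\omega_I/|I|$. For $Q\supseteq I$ we have $|\int_{Q\cap[0,t]}\psi_I|\le|I|/2$, so these terms total at most $\frac12|I|^\rho\{1+1.5/(1-\rho)\}$. Hence

$$
|I|\,|h_I|/\omega_I\le2+1.5/(1-\rho)\le H .
$$

For $I=\circ$, the ratio is at most one. The first term of (2.3) is thus at most $BH/\gamma$.

In the second term there are $j+2$ indices $I'\supseteq I$. By the last display, each has $|a_Y(\psi_{I'},\psi_I)|\le H\omega_I$. At $m\ge1$ levels below $I$, at most one interval contains $Y$, and it has $|a_Y(\psi_{I'},\psi_I)|\le H\omega_I2^{-m}$. At most one other interval at that level contains $U$. By the antisymmetry used in Lemma 7.2, it has

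$$
|a_Y(\psi_{I'},\psi_I)|\,\chi_{I',I}\le H\omega_{I'}2^m\le H\omega_I2^{-m\rho}.
$$

The last step uses $\omega_{I'}\le2^{-m(1+\rho)}\omega_I$, which follows from the formula in the proof of Lemma 7.1(i). Since $(1-\kappa)^{-1}\le2$, the second term is at most $2BH(j+6)\le12BH(j+1)\le BH(j+1)/\gamma$. ∎

We now consider stage $k$ of GLSE, conditionally on all earlier stages. Write $\theta=\theta^{k-1}$ and $D_x=\theta(x)-\theta^*(x)$. By Lemma 7.4, the law $P_I$ of $X$ given $V\in I$ satisfies

$$
e^{-3\gamma}\le dP_I/dP_X\le e^{3\gamma}. \tag{7.5}
$$

Given $V\in I$, the variable $Z_I$ is bounded by $b_j$ and has regression function

$$
\mu_I(x)=\theta_I(x)+\sigma\,(\varepsilon_x-\Gamma_xD_x)_I/w_I(x). \tag{7.6}
$$

A single fit over a nonconvex class can double the distance to the target, which would undo the contraction. The next lemma shows that the inner loop reduces this factor to nearly one.

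**Lemma 7.5.** *Conditionally on the earlier stages, for every $f\in\mathcal F$,*

$$
\mathbb E\|\theta_I^k-\theta_I^*\|_2^2\le e^{10\gamma}\big\{\|\mu_I-\theta_I^*\|_2^2+\gamma\|\mu_I-\theta_I\|_2^2\big\}+C_*\Big\{\|f-\theta_I^*\|_2^2+\frac{A(j+1)^\nu}{\{(n_k+1)|I|\}^\alpha}\Big\}.
$$

*Proof.* Write $\|\cdot\|_I$ for the norm of $L^2(P_I)$. In round $l$, condition on the earlier rounds and on which subjects of batch $(k,l)$ have $V\in I$. Let $m$ be the number of these subjects.

The examples passed to $\mathsf{Reg}$ are then independent and identically distributed. Their responses are bounded by $b=2b_j/\gamma$, and their regression function is $\{\mu_I-(1-\gamma)p_{l-1}\}/\gamma$. Assumption 3 applies with remainder at most $A(b/\gamma)^\nu\{2/(m+1)\}^\alpha$. This bound also covers $m=0$, when the squared error is at most $b^2$.

The count $m$ is binomial, with success probability at least $|I|/2$. Hence $\mathbb E(m+1)^{-1}\le2/\{(n_k+1)|I|\}$. By Jensen's inequality, the expected remainder is at most

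$$
r_I=C_*A(j+1)^\nu\{(n_k+1)|I|\}^{-\alpha}.
$$

Multiply the oracle inequality by $\gamma^2$. Clipping at $b_j$ cannot increase the distance to $\mu_I$, so

$$
e_l:=\mathbb E\|p_l-\mu_I\|_I^2\le(1+\gamma)\,\mathbb E\|(1-\gamma)p_{l-1}+\gamma f-\mu_I\|_I^2+\gamma^2r_I .
$$

Use the Hilbert space identity

$$
\|(1-\gamma)p+\gamma f-\mu_I\|_I^2=(1-\gamma)\|p-\mu_I\|_I^2+\gamma\|f-\mu_I\|_I^2-\gamma(1-\gamma)\|p-f\|_I^2 .
$$

Since $(1+\gamma)(1-\gamma)\le1$, we get

$$
e_l\le e_{l-1}+(1+\gamma)\gamma\big\{\|f-\mu_I\|_I^2-(1-\gamma)\mathbb E\|p_{l-1}-f\|_I^2\big\}+\gamma^2r_I .
$$

Sum over $l$, and use $e_L\ge0$ and $L\ge\gamma^{-2}$. By convexity, the average $\bar p=(p_0+\dots+p_{L-1})/L$ satisfies

$$
(1-\gamma)\,\mathbb E\|\bar p-f\|_I^2\le\|f-\mu_I\|_I^2+\gamma\|\theta_I-\mu_I\|_I^2+\gamma r_I .
$$

Passing to $\|\cdot\|_2$ on both sides costs a factor $e^{6\gamma}$, by (7.5). Dividing by $1-\gamma$ costs $e^{2\gamma}$. Replace $f$ by $\theta_I^*$ on both sides, using $(u+v)^2\le(1+\gamma)u^2+2v^2/\gamma$ twice. This costs another $e^{2\gamma}$ and adds $C_*\|f-\theta_I^*\|_2^2$. Finally, clipping at $B$ cannot increase the distance to $\theta_I^*$. ∎

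### 7.2. Proof of Theorem 3.1

By (7.2) and the choice of $\sigma$ and $\gamma$,

$$
\|u-\sigma\Gamma_xu\|^2\le(1-\sigma\delta+\sigma^2M^2)\|u\|^2=(1-20\gamma)\|u\|^2 .
$$

Thus $\|u-\sigma\Gamma_xu\|\le(1-10\gamma)\|u\|$ for almost every $x$, whatever the censoring distribution.

Condition on the stages before $k$, and let $\mu(x)\in\mathbb H$ have coordinates (7.6). Let $\mathsf W_x$ be the diagonal map with entries $w_I(x)$. The basis is orthogonal, so $\mathsf W_x^{-1}$ has norm at most $2$ and $\mathrm{Id}-\mathsf W_x^{-1}$ has norm at most $2\gamma$. We have

$$
\mu(x)-\theta^*(x)=(D_x-\sigma\Gamma_xD_x)+\sigma(\mathrm{Id}-\mathsf W_x^{-1})\Gamma_xD_x+\sigma\mathsf W_x^{-1}\varepsilon_x .
$$

Since $\sigma M\le1/2$, it follows that

$$
\|\mu(x)-\theta^*(x)\|\le(1-9\gamma)\|D_x\|+\|\varepsilon_x\|,\qquad \|\mu(x)-\theta(x)\|\le\|D_x\|+\|\varepsilon_x\| .
$$

As $\gamma\le1/81$, we have $(1+\gamma)\{(1-9\gamma)^2+\gamma\}\le e^{-15\gamma}$. Therefore

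$$
\|\mu(x)-\theta^*(x)\|^2+\gamma\|\mu(x)-\theta(x)\|^2\le e^{-15\gamma}\|D_x\|^2+C_*n^{-\rho}. \tag{7.7}
$$

Put

$$
E_k=\mathbb E\|\theta^k(X)-\theta^*(X)\|^2=\sum_{I\in\mathcal I}\omega_I\,\mathbb E\|\theta_I^k-\theta_I^*\|_2^2,
$$

and let $\mathcal E$ denote the approximation sum in the theorem. In Lemma 7.5, take the infimum over $f$ separately for each $I$, multiply by $\omega_I$ and sum. The remainders are summable because

$$
\sum_{I\in\mathcal I}\omega_I(j+1)^\nu|I|^{-\alpha}\le8\sum_{j\ge0}(j+1)^\nu2^{-j(\rho-\alpha)}\lesssim1. \tag{7.8}
$$

Together with (7.7) and the definition of $n_k$, this gives

$$
E_k\le e^{-5\gamma}E_{k-1}+C_*\big\{\mathcal E+An^{-\alpha}e^{\gamma(N-k)}\big\}.
$$

We have $E_0\lesssim1$ and $e^{-5\gamma N}\le1/n$. Iterating the recursion yields

$$
E_N\lesssim n^{-1}+(\mathcal E+An^{-\alpha})\sum_{m\ge0}e^{-4\gamma m}\lesssim\mathcal E+An^{-\alpha}.
$$

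The bound for $\widehat\Lambda_n$ now follows from (7.3).

Because $\Lambda_0$ is nondecreasing, taking the running maximum of $\widehat\Lambda_n$ does not increase its uniform distance from $\Lambda_0$. The running maximum is nonnegative, and $z\mapsto e^{-z}$ is $1$-Lipschitz on $[0,\infty)$. This proves the bound for $\widehat S_n$. ∎

### 7.3. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Lemmas 7.3 and 7.4 concern a single conditional law of $(Y,\Delta)$. They therefore apply to subject $i$, conditionally on the past and $X_i$. Write $\Gamma_i$, $\varepsilon_i$ and $w_{i,I}$ for the resulting quantities, and put $D_i=\theta^i(X_i)-\theta^*(X_i)$. In this proof $\sigma=4/\delta$.

The response $Z_{i,I}=\theta_I^i(X_i)+\sigma R_{i,I}$ is bounded by $C_*(j+1)$. Subject $i$ adds to the regret of copy $I$ against $\theta_I^*$ the amount

$$
1\{V_i\in I\}\big[\{\theta_I^i(X_i)-Z_{i,I}\}^2-\{\theta_I^*(X_i)-Z_{i,I}\}^2\big]=-1\{V_i\in I\}\,(D_{i,I}^2+2\sigma D_{i,I}R_{i,I}).
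$$

Multiply by $\omega_I/|I|$, sum over $I$ and take conditional expectations. By Lemmas 7.3 and 7.4, the result is

$$
2\sigma\langle\Gamma_iD_i-\varepsilon_i,D_i\rangle-\sum_I\omega_Iw_{i,I}D_{i,I}^2\ \ge\ 2\|D_i\|^2-2\sigma\|\varepsilon_i\|\,\|D_i\|\ \ge\ \|D_i\|^2-\sigma^2\|\varepsilon_i\|^2 .
$$

The number $m_I$ of updates of copy $I$ has mean at most $2n|I|$. By Jensen's inequality, $\mathbb Em_I^{1-\alpha}\le(2n|I|)^{1-\alpha}$. Summing over $i$ and applying (3.1) and (7.8), we obtain

$$
\sum_{i=1}^n\mathbb E\|D_i\|^2\lesssim n^{1-\rho}+An^{1-\alpha}\sum_I\omega_I(j+1)^\nu|I|^{-\alpha}\lesssim An^{1-\alpha}.
$$

The conclusion follows from (7.3), as in the proof of Theorem 3.1. ∎

*Proof of Theorem 3.3.* Fix a block and a transition $z\to z'$, and rescale the block to $[0,1]$. Let $Y$ be the supremum of the times $t\in[0,1]$ such that $Y_z=1$ throughout $(0,t]$. In particular, $Y=0$ for a subject who is not at risk at the start of the block. Let $\Delta$ indicate that $0<Y<1$ and a $z\to z'$ transition is observed at $Y$.

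The process $1\{t\le Y\}$ is predictable, $Y_z=1$ on $(0,Y]$, and a transition out of $z$ ends this interval. Integrating $\phi(t)1\{t\le Y\}$ against the counting process and its intensity gives (2.1) for the rescaled intensity. Assumption 2 holds by hypothesis, so Theorem 3.1 applies.

Join the estimates across blocks, take running maxima and cap them at $B$. This gives continuous nondecreasing estimates of all the cumulative intensities. Each has mean squared uniform error $\lesssim An^{-\alpha}$.

Let $\widehat{\boldsymbol\Lambda}$ be the matrix with these off-diagonal entries and zero row sums, and define $\boldsymbol\Lambda_0$ likewise. The product integral $\widehat{\mathbf P}_n$ of $\widehat{\boldsymbol\Lambda}$ is the transition matrix of a Markov chain. Its paths are generated by competing first-passage times as in Section 2.3, using the increments of $\widehat{\boldsymbol\Lambda}$ and fresh exponential noise after each jump.

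Put $\mathbf E=\widehat{\boldsymbol\Lambda}-\boldsymbol\Lambda_0$. Duhamel's formula (Gill and Johansen, 1990) states that

$$
\widehat{\mathbf P}_n(s,t)-\mathbf P_0(s,t)=\int_s^t\widehat{\mathbf P}_n(s,u)\,d\mathbf E(u)\,\mathbf P_0(u,t).
$$

Integrate by parts. Stochastic matrices have norm one, and both $\widehat{\boldsymbol\Lambda}$ and $\boldsymbol\Lambda_0$ have total variation at most $2p^2B$. The right side therefore has norm at most $(2+4p^2B)\sup_u\|\mathbf E(u)\|_\infty$. Squaring and taking expectations completes the proof. ∎

### 7.4. Proofs of Lemma 5.1 and Corollary 5.1

*Proof of Lemma 5.1.* For $h$ bounded by $B$, put

$$
\ell_h=\{h(X')-Z\}^2-\{\mu(X')-Z\}^2,\qquad r_h=\mathbb E\ell_h=\|h-\mu\|_{L^2(P')}^2 .
$$

Then $|\ell_h|\le4b^2$ and $\mathbb E\ell_h^2\le16b^2r_h$. Take $\tau=\gamma/(32b^2)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$
\mathbb Ee^{-\tau\ell_h}\le e^{-\tau(1-\gamma/2)r_h}.
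$$

Let $\bar\ell_h$ be the sample mean. Jensen's inequality gives

$$
\mathbb E\max_h\{(1-\gamma/2)r_h-\bar\ell_h\}\le\frac{\log\mathcal N_m}{\tau m},
$$

where the maximum runs over a $1/m$-net of functions bounded by $B$. Moving to a net point changes each of $r_h$ and $\bar\ell_h$ by at most $4b/m$. Since $\hat f$ minimizes $\bar\ell_h$,

$$
(1-\gamma/2)\,\mathbb Er_{\hat f}\le\inf_{h\in\mathcal H_m}r_h+\frac{32b^2\log\mathcal N_m}{\gamma m}+\frac{8b}m .
$$

For $f\in\mathcal F$, the infimum is at most $(1+\gamma)\|f-\mu\|_{L^2(P')}^2+2\epsilon_m^2/\gamma$. Replacing $\gamma$ by $\gamma/3$ proves the lemma. ∎

*Proof of Corollary 5.1.* Let $\mathcal F$ consist of the functions $x\mapsto g(Wx)$, with $g$ in the Hölder ball and $W$ as specified. The ball is closed, convex and symmetric, so every time contrast belongs to $\mathcal F$.

The ball has $\epsilon$-entropy $O(\epsilon^{-r/\beta})$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). Round the nonzero entries of $W$ toward zero to multiples of $\epsilon^{1/\min(\beta,1)}/s$. This shows that $\mathcal F$ has entropy $O\{\epsilon^{-r/\beta}+s\log(2d/\epsilon)\}$, where we may assume $s\le rd$.

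Put $\alpha_0=2\beta/(2\beta+r)$, and fix $\alpha_0+\zeta<\alpha<\rho<1$ with $\rho\ge1/2$. Let $\mathcal H_m$ be an $m^{-\alpha_0/2}$-net of $\mathcal F$. For $m\le n$,

$$
\epsilon_m^2+\frac{1+\log\mathcal N_m}m=O\Big\{m^{-\alpha_0}+\frac{s\log(2dn)}m\Big\}=O(n^{\alpha-\alpha_0}m^{-\alpha}).
$$

Lemma 5.1 and Theorem 3.1, with $A=O(n^{\alpha-\alpha_0})$, give the upper bound.

For the lower bound, take $X$ uniform and $C=1$, and let $W$ select the first $r$ coordinates. Consider hazards that are constant in time. Let each equal $1/2$ plus a sum of smooth bumps of height $\pm ch^\beta$ on $h^{-r}$ disjoint cubes of side $h\asymp n^{-1/(2\beta+r)}$. For small $c$, these hazards belong to the model and take values in $[1/4,3/4]$.

On this range, the Kullback–Leibler divergence between exponential laws is at most a constant times the squared difference of their rates. Changing one sign therefore gives an $n$-sample divergence of $O(c^2nh^{2\beta+r})=O(c^2)$. It changes $S_0(1\mid\cdot)$ by a squared $L^2$ distance of order $c^2h^{2\beta+r}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a minimax risk of order at least $h^{2\beta}\asymp n^{-\alpha_0}$. ∎
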